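# Why Key Overlap Bounds Fine-Tuning Interference and How to Prove It Simply

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a language model on new facts can corrupt facts it already knows. Kaplan et al. (2026) explain this with an associative-memory model. Their main theoretical result splits the change in a stored fact's logits into an explicit bias and a fluctuation, whose variance is controlled by the overlap between new and stored keys. Their proof expands a Gram matrix entry by entry and applies Gershgorin's theorem. We show that neither step is needed. Each new fact carries at most $2$ units of absolute prediction error, and each answer receives at most $1+C_R$, where $C_R$ is their regularity constant. The Cauchy–Schwarz inequality then gives the variance bound in one line. The argument proves the full result and lowers its constant from $2C_R+3$ to $2C_R+2$.

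| | Fact $1$ | Fact $2$ | $\cdots$ | Absolute row sum |
|---|:-:|:-:|:-:|:-:|
| Answer $a_1$ | $1-p_{a_1}(x_1)$ | $-p_{a_1}(x_2)$ | $\cdots$ | $\le 1+C_R$ |
| Answer $a_2$ | $-p_{a_2}(x_1)$ | $1-p_{a_2}(x_2)$ | $\cdots$ | $\le 1+C_R$ |
| Non-target answer $b$ | $-p_b(x_1)$ | $-p_b(x_2)$ | $\cdots$ | $\le 1+C_R$ |
| Absolute column sum | $\le 2$ | $\le 2$ | $\cdots$ | |

*Figure 1:* **Two sums control the interference.** Each column is a new fact's one-hot target minus the model's prediction. The row sums bound the bias. The row and column sums together bound the variance.

## 1 Introduction

Supervised fine-tuning (SFT) on unfamiliar facts makes language models more likely to err on familiar ones (Gekhman et al., 2024). Kaplan et al. (2026) find that the damage depends on how much the new entities resemble stored ones. They account for this by modeling the network as a linear associative memory, in which each update reaches a stored fact in proportion to the overlap between two keys (§2).

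The formal result behind that account is their Proposition 1, a bias–variance decomposition. They also derive a Gaussian forgetting law from it, which they label a heuristic and which we do not address. Most of the proof of the proposition is spent estimating how *pairs* of new facts interact. It is the only earlier proof we know of.

We show that it suffices to look at one fact and one answer at a time (Figure 1). This gives two contributions. (1) We prove the whole proposition with no Gram matrix, eigenvalues, or operator norms (§3.1). (2) We obtain from the same argument a smaller constant, a variance bound that shrinks as the new facts are learned, and an explicit constant when answers repeat (§3.2). The formal statement and its complete proof are in Appendix A.2.

## 2 New Facts Reach Stored Facts Through Key Overlap

### 2.1 Preliminary: The Associative-Memory Model

We work in the model of Kaplan et al. (2026). A subject $x$ has a key $k_x\in\mathbb R^d$, and each answer $a$ in a finite set $\mathcal A$ has an unembedding $u_a\in\mathbb R^d$. A matrix $W$ produces logits $s_a(x)=u_a^\top Wk_x$ and predictions $p(x)=\mathrm{softmax}(s(x))$.

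SFT injects $M\ge1$ facts $(x_j,a_j)$ at learning rate $\eta>0$. Write

$$
\alpha_{a,j}:=\mathbf 1[a=a_j]-p_a(x_j)
$$

for the *residual* of fact $j$ on answer $a$. The updated memory $W'$ adds one cross-entropy gradient step per fact, each evaluated at $W$. By Lemma 1 (Appendix A.1),

$$
W'-W=\eta\sum_{j=1}^M\sum_{a\in\mathcal A}\alpha_{a,j}\,u_a k_{x_j}^\top. \tag{1}
$$

### 2.2 Interference Splits into a Bias and a Fluctuation

Fix a held-out fact $A$ with key $k_A$. The change in its logit for answer $y$, its overlap with fact $j$, and its accumulated overlap are

$$
\delta_y:=u_y^\top(W'-W)k_A,\qquad \rho_j:=\langle k_{x_j},k_A\rangle,\qquad S_A:=\sum_{j=1}^M\rho_j^2 .
$$

Suppose the injected answers are distinct, and that any $M-1$ of the new subjects together assign probability at most $C_R$ to any one answer. For random spherical unembeddings, Kaplan et al. compute the mean of $\delta_y$ exactly, bound its cross terms, and prove

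$$
\mathrm{Var}_u[\delta_y]\le(2C_R+3)\,\frac{\eta^2S_A}{d}. \tag{2}
$$

## 3 Row and Column Sums Are Enough

### 3.1 The Variance Bound Needs No Pairwise Estimates

Both proofs begin by collecting the total push $c_a=\sum_j\alpha_{a,j}\rho_j$ on each answer. The mean of $\delta_y$ is $\eta c_y$, and its variance is at most $(\eta^2/d)\sum_a c_a^2$. The work lies in bounding $\sum_a c_a^2$.

**The original route.** Kaplan et al. write this sum as a quadratic form in the $M\times M$ Gram matrix of the residuals and pass to the largest eigenvalue. They expand each entry into four terms, bound the diagonal, estimate three different off-diagonal sums, and apply Gershgorin's theorem. The bias has its own separate estimate.

**The direct route.** By Cauchy–Schwarz, $c_a^2$ is at most the absolute row sum of answer $a$ times $\sum_j|\alpha_{a,j}|\rho_j^2$. The row sum is at most $1+C_R$, almost by hypothesis. Summing over answers then weights each $\rho_j^2$ by an absolute column sum. That sum is at most $2$, because a column is a difference of two probability vectors. The same row sum also bounds the bias.

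> **Insight 1: Interference Can Be Bounded One Fact at a Time (§3.1).** The variance constant is at most the largest residual mass per answer times the largest residual mass per fact.

### 3.2 The Shorter Proof Gives a Stronger Bound

**A smaller constant.** The argument gives $2C_R+2$ in (2). This is optimal for $C_R=0$ and $C_R=1$, and within a factor of two of optimal for every integer $C_R$ (Appendix A.4).

**Learned facts stop contributing.** The absolute sum of column $j$ is exactly $2(1-p_{a_j}(x_j))$. Each squared overlap is therefore discounted by the probability that the model still gets fact $j$ wrong. Kaplan et al. observed this factor in the bias, and our bound extends it to the variance.

**Answers may repeat.** Kaplan et al. note that answers repeat in their experiments and that this enlarges the constant, without giving its value. If each answer is injected at most $r$ times, our proof gives $2(r+C_R)$ (Appendix A.3).

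## 4 Related Work

**The bias–variance decomposition.** The closest work is Kaplan et al. (2026, Appendix J). The statement, the grouping by answer, and the moment calculation in the first step of our proof are theirs. Our contribution is to replace the rest of their argument.

**Bounds from row and column sums.** Our use of Cauchy–Schwarz is the classical proof of the Schur test (Schur, 1911). That test bounds the squared spectral norm of a matrix by its largest absolute row sum times its largest absolute column sum. We claim no novelty for the inequality, only for the observation that the hypotheses of Kaplan et al. supply both sums for the residual matrix. We write out the inequality in full.

**Associative memories and forgetting.** Outer-product memories go back at least to Kohonen (1972), and Nichani et al. (2025) use them to study factual recall in transformers. The gradient formula in Lemma 1 is standard; see Bietti et al. (2023, Lemma 1). Abdulla et al. (2026) bound crosstalk between correlated keys by summed squared overlaps, for memories that store values directly, without softmax residuals. Palit et al. (2026) study how a shared key component hides old facts during fine-tuning.

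## 5 Conclusion

The bias–variance decomposition of Kaplan et al. follows from a moment calculation, two sums of absolute residuals, and the Cauchy–Schwarz inequality. The resulting proof is shorter than the original and gives a stronger bound. It keeps the original idealizations: keys are fixed, updates are first order, and predictions are held fixed when averaging over unembeddings.

## A Derivations for the Row-and-Column Argument

**Notation.** We keep the notation of §2. The indices $a,y$ range over $\mathcal A$, and $i,j$ range over $\{1,\dots,M\}$.

### A.1 The gradient step

**Lemma 1** (A gradient step writes the residual). *With keys and unembeddings fixed, a cross-entropy gradient step on $(x_j,a_j)$ changes $W$ by*

$$
\Delta W_j=\eta\Big(u_{a_j}-\sum_a p_a(x_j)\,u_a\Big)k_{x_j}^\top=\eta\sum_a\alpha_{a,j}\,u_ak_{x_j}^\top .
$$

*Proof.* Differentiate the loss $-s_{a_j}(x_j)+\log\sum_a e^{s_a(x_j)}$ using $\nabla_W s_a(x_j)=u_ak_{x_j}^\top$, and multiply by $-\eta$. ∎

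Summing over $j$ gives (1).

### A.2 Bias and variance of the logit change

The unembeddings are independent random unit vectors with $\mathbb E[u_a]=0$ and $\mathbb E[u_au_a^\top]=I_d/d$, as for uniform draws from the sphere. The keys and the probabilities $p_a(x_j)$ are fixed coefficients under $\mathbb E_u$. Kaplan et al. use the same convention: their statement and proof keep these quantities outside the expectation.

We assume two conditions on the injected facts.

- **(D)** The answers $a_1,\dots,a_M$ are distinct.
- **(R)** For every index $i$ and every answer $a$, $\ \sum_{j\ne i}p_a(x_j)\le C_R$.

These are conditions (b) and (R) of Kaplan et al. Their condition (a), that the held-out answer is not injected, is not needed.

**Proposition 1** (Bias–variance decomposition). *Assume (D) and (R). For $y\in\mathcal A$, let $\mu_y:=\mathbb E_u[\delta_y]$ and $\xi_y:=\delta_y-\mu_y$.*

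*(a) Bias. We have*

$$
\mu_y=\eta\sum_j\big(\mathbf 1[y=a_j]-p_y(x_j)\big)\rho_j. \tag{3}
$$

*That is,*

$$
\mu_y=
\begin{cases}
\eta\,(1-p_{a_i}(x_i))\,\rho_i-\eta\sum_{j\ne i}p_{a_i}(x_j)\,\rho_j & \text{if } y=a_i,\\[3pt]
-\eta\sum_j p_y(x_j)\,\rho_j & \text{if } y \text{ is not injected.}
\end{cases} \tag{4}
$$

*The bias $\mu_y$ in both cases, and the cross term over $j\neq i$ in the first case, have absolute value at most $\eta(1+C_R)\max_j|\rho_j|$.*

*(b) Variance. We have*

$$
\mathrm{Var}_u[\xi_y]\;\le\;\frac{(2C_R+2)\,\eta^2}{d}\sum_j\big(1-p_{a_j}(x_j)\big)\rho_j^2\;\le\;\frac{(2C_R+2)\,\eta^2}{d}\,S_A .
$$

*Proof.* **Moments.** Let $c_a:=\sum_j\alpha_{a,j}\rho_j$. By (1) and $\|u_y\|=1$,

$$
\delta_y=\eta c_y+\eta\sum_{a\ne y}c_a\,u_y^\top u_a .
$$

Given $u_y$, the variables $u_y^\top u_a$ with $a\ne y$ are independent, with mean $0$ and variance $u_y^\top(I_d/d)u_y=1/d$. Hence

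$$
\mu_y=\eta c_y,\qquad \mathrm{Var}_u[\xi_y]=\frac{\eta^2}{d}\sum_{a\ne y}c_a^2. \tag{5}
$$

This proves (3), and (4) follows by (D).

**Row and column sums.** For every $a$ and every $j$, respectively,

$$
\sum_j|\alpha_{a,j}|\le 1+C_R,\qquad \sum_a|\alpha_{a,j}|=2\big(1-p_{a_j}(x_j)\big). \tag{6}
$$

For the first, (D) lets us choose $i$ with $a_j\ne a$ for all $j\ne i$. Term $i$ is at most $1$, and the others sum to $\sum_{j\ne i}p_a(x_j)\le C_R$. For the second, the term $a=a_j$ equals $1-p_{a_j}(x_j)$, and so does the sum of the others.

**The two bounds.** By the row bound in (6), every subsum of $\eta\sum_j\alpha_{y,j}\rho_j$ has absolute value at most $\eta(1+C_R)\max_j|\rho_j|$. This completes (a). By Cauchy–Schwarz and (6),

$$
\sum_a c_a^2\;\le\;\sum_a\Big(\sum_j|\alpha_{a,j}|\Big)\Big(\sum_j|\alpha_{a,j}|\,\rho_j^2\Big)\;\le\;2(1+C_R)\sum_j\big(1-p_{a_j}(x_j)\big)\rho_j^2 .
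$$

Substituting into (5) proves (b). ∎

### A.3 Extension to repeated answers

Replace (D) by the assumption that each answer is injected at most $r$ times. Given $a$, choose a nonempty set of at most $r$ indices containing every $j$ with $a_j=a$. These indices contribute at most $r$ to $\sum_j|\alpha_{a,j}|$, and the rest contribute at most $C_R$ by (R). The proof used (D) only for this row sum and for the case split (4). So (3) is unchanged, and the bounds become

$$
|\mu_y|\le\eta(r+C_R)\max_j|\rho_j|,\qquad \mathrm{Var}_u[\xi_y]\le\frac{2(r+C_R)\,\eta^2}{d}\,S_A .
$$

### A.4 Tightness of the constant

Condition (R) always holds with $C_R=M-1$, and we use this value in both examples. Take $y$ to be an answer that is neither injected nor predicted. Then $c_y=0$, and (5) gives $\mathrm{Var}_u[\xi_y]=(\eta^2/d)\sum_a c_a^2$. Fix $\rho\ne0$.

**A shared wrong guess.** Let $M$ facts have distinct answers and overlaps $\rho_j=\rho$. Let every prediction put all its mass on the same non-injected answer $b$. Then $c_{a_j}=\rho$ and $c_b=-M\rho$, so

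$$
\sum_a c_a^2=(M+M^2)\rho^2=(C_R+2)\,S_A .
$$

Thus the constant cannot be below $C_R+2$ at any integer $C_R\ge0$. At $C_R=0$ this matches Proposition 1(b).

**Two swapped guesses.** Let $M=2$, let each subject be assigned the other's answer with probability one, and let $(\rho_1,\rho_2)=(\rho,-\rho)$. Then $c_{a_1}=2\rho$ and $c_{a_2}=-2\rho$, so $\sum_a c_a^2=4S_A$. This matches Proposition 1(b) at $C_R=1$.

Point masses are limits of softmax vectors, so the same lower bounds on the constant hold when all predicted probabilities must be positive.
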